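# Error exponents of signature tests for anomalous diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how reliably a linear test on the level-$N$ signature of one path can distinguish Brownian motion from fractional Brownian motion with Hurst index $H$. The two laws are mutually singular, so entropy bounds give no information. For scalar time-augmented paths and every $H\in(0,1)$, we show that the smallest sum of type-I and type-II errors is $\exp(-N^{\kappa+o(1)})$, where $\kappa=\max\{1+2H,\,4/(1+2H)\}$. When the threshold is set by conditional value-at-risk (CVaR) at a fixed significance level, the smallest type-II error is $\exp(-N^{\max\{4H,1/H\}+o(1)})$. We also determine the trade-off joining these two regimes. A single explicit quadratic statistic attains all the exponents. The lower bounds follow from a tail estimate, valid for every linear functional, whose threshold is given by a Brownian expected signature.

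**MSC:** 60L10, 60G22, 62M07.

## 1 Introduction

A basic question about a tracked particle is whether it diffuses normally or anomalously. Gasteratos, Jacquier, Lemercier, Lyons and Salvi (2025) treat such questions as hypothesis tests on path space, with statistics that are linear in the truncated signature. They bound the type-II error from below using the relative entropy of the alternative, and note that this bound is void for singular laws. Yet the standard model of anomalous diffusion, fractional Brownian motion, is singular with respect to Brownian motion. An unrestricted test therefore makes no error at all. How close can a linear test of level $N$ come to this?

Let $\mathcal X$ be the space of continuous paths $x:[0,1]\to\mathbb R$ with $x_0=0$, under the uniform norm. Let $\mu$ be the law of Brownian motion $B$, and let $\nu$ be the law of $\lambda B^H$. Here $B^H$ is standard fractional Brownian motion, $H\in(0,1)$, $\lambda>0$ and $(\lambda,H)\ne(1,\frac12)$. We test
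$$\mathrm H_0:X\sim\mu\quad\text{against}\quad \mathrm H_1:X\sim\nu .$$
Write $\mathcal F_N$ for the space of statistics $F(x)=\langle w,S_N(x)\rangle$, where $S_N(x)$ is the signature of $(t,x_t)$ truncated at level $N$. A *test of level $N$* rejects when $F(X)>r$, for some $F\in\mathcal F_N$ and $r\in\mathbb R$. Its errors are
$$P_{\mathrm I}=\mu(F>r),\qquad P_{\mathrm{II}}=\nu(F\le r).$$

### 1.1 Contributions

We determine the optimal errors as $N\to\infty$ (Theorems 3.8 and 3.9). Each has the form $\exp(-N^{b+o(1)})$, with $b$ as follows.

| Quantity minimised | $H\le\frac12$ | $H\ge\frac12$ |
|---|---|---|
| $P_{\mathrm{II}}$, with a CVaR threshold at fixed significance | $1/H$ | $4H$ |
| $P_{\mathrm{II}}$, given $P_{\mathrm I}\le e^{-N^a}$, $1<a<2$ | $1/H$ | $4H$ |
| $P_{\mathrm{II}}$, given $P_{\mathrm I}\le e^{-N^a}$, $2\le a<\kappa$ | $(4-a)/(2H)$ | $2+4H-a$ |
| $P_{\mathrm I}+P_{\mathrm{II}}$ | $\kappa=4/(1+2H)$ | $\kappa=1+2H$ |

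Although $\mathcal F_N$ has exponentially large dimension, one quadratic statistic attains every entry. Only its sign and threshold depend on the alternative.

The main step is a lower bound on tail probabilities that is uniform over $\mathcal F_N$ (Theorem 3.7). It bounds from below the chance that a fractional Brownian path falls on a prescribed side of any hyperplane through $\mathbb E S_N(\sigma B)$, for any $\sigma>0$. A test must put this point in one of its two half-spaces, and optimising over $\sigma$ gives the exponents. The same theorem yields sample-free lower bounds on critical values, complementing the upper bounds of Gasteratos et al. (2025).

### 1.2 Related work

Signature two-sample tests were introduced by Chevyrev and Oberhauser (2022), and were applied to fractional Brownian motion by Andrès et al. (2024). Those tests use many paths. For a single discretely observed path, Sikora et al. (2017) and Sikora (2018) study tests based on particular quadratic forms. Our statistic is a version of detrended fluctuation analysis (Peng et al., 1994). To our knowledge, no quantitative lower bound over all level-$N$ tests has been published for these hypotheses.

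The polynomial chaos kernels of the Brownian signature are used by Chevyrev et al. (2026) and Horvath et al. (2026) to study orthogonal expansions and approximation. Writing the expected signature as a convex combination of signatures is the subject of cubature on Wiener space (Lyons and Victoir, 2004; Hayakawa and Tanaka, 2022). Cubature paths form a null set, so we need a version that survives every small perturbation, however rough.

Three further ideas are borrowed. Replacing short pieces of a path while keeping their low-order signatures is the idea of geodesic approximation (Friz and Victoir, 2010). The rank argument in the appendix is the accessibility argument of Sussmann and Jurdjevic (1972). Combining a small ball with Cameron–Martin shifts is standard in Gaussian analysis (Kuelbs and Li, 1993).

## 2 Test statistics for scalar paths

Constants $c,C>0$ may change from line to line and may depend on $\lambda$ and $H$. They never depend on $N$ or $F$.

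### 2.1 Linear signature statistics

The letter $0$ stands for time and $1$ for space, with basis vectors $e_0,e_1$. For a word $I=1^{a_0}01^{a_1}\cdots01^{a_n}$, set
$$S^I(x)_{s,t}=\int_{s<t_1<\dots<t_n<t}\ \prod_{i=0}^n\frac{(x_{t_{i+1}}-x_{t_i})^{a_i}}{a_i!}\,dt_1\cdots dt_n,\qquad t_0=s,\ t_{n+1}=t. \tag{2.1}$$
We omit the subscripts when $[s,t]=[0,1]$. For smooth paths this is the usual iterated integral. It is a continuous polynomial on $\mathcal X$, so Chen's identity and the shuffle identity hold for all continuous paths. For $B$ it gives the Stratonovich signature.

The *weight* of $I$ is $\|I\|=2n+\sum a_i$, and
$$|S^I(x)|\le(1+2\|x\|_\infty)^{\|I\|}. \tag{2.2}$$
Let $\pi_j$ be the projection onto weight $j$, and put $\delta_u=\sum_ju^j\pi_j$. The *rescaled piece* of $x$ on $[s,t]$ is the path $v\mapsto(t-s)^{-1/2}(x_{s+v(t-s)}-x_s)$ in $\mathcal X$. If this piece is $\xi$, then $S(x)_{s,t}=\delta_{\sqrt{t-s}}S(\xi)$.

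### 2.2 Variance norm and Gaussian estimates

For a finite signed measure $\chi$ on $[0,1]$ of total mass zero,
$$\operatorname{Var}\int B^H\,d\chi=c_H\int_{\mathbb R}|\hat\chi(\omega)|^2|\omega|^{-1-2H}\,d\omega. \tag{2.3}$$
The variance norm $\|h\|_H$, which is the Cameron–Martin norm, is the supremum of $\int h\,d\chi$ over such $\chi$ with variance at most one. We use four standard facts. See Bogachev (1998) for the first three and Monrad and Rootzén (1995) for the last.

* **(G1)** For Borel sets $A$, $\mathbb P(B^H+h\in A)\le e^{\|h\|_H^2/2}\,\mathbb P(B^H\in A)^{1/2}$. This is the Cameron–Martin formula followed by Cauchy–Schwarz.
* **(G2)** If $p$ is a continuous seminorm with $p(h)^2\le\Lambda\|h\|_H^2$, then $\mathbb P(|p(B^H)-\mathbb Ep(B^H)|\ge u)\le2e^{-u^2/(2\Lambda)}$.
* **(G3)** If $Y$ lies in the sum of the Wiener chaoses of order at most $j$, then $\|Y\|_{L^2}\le3^j\|Y\|_{L^1}$. This follows from $\|Y\|_{L^4}\le3^{j/2}\|Y\|_{L^2}$ and Hölder's inequality.
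* **(G4)** For all $\rho>0$, $\mathbb P(\|B^H\|_\infty\le\rho)\ge\exp\{-C(1+\rho^{-1/H})\}$.

### 2.3 A detrended fluctuation statistic

For $N\ge16$, put $p=\lfloor N/16\rfloor$ and $n=p^2$. Define a polynomial $\varphi$ of degree $8(p-1)$ by
$$\varphi(\sin^2\theta)=\Big(\frac{\sin p\theta}{p\sin\theta}\Big)^{16}.$$
On $[0,1]$ we have $0\le\varphi(y)\le\min\{1,(ny)^{-8}\}$, and $\varphi\ge(2/\pi)^{16}$ on $[0,1/n]$. In particular,
$$\int_0^1\varphi(y)y^k\,dy\le Cn^{-1-k}\qquad(0\le k\le6). \tag{2.4}$$
Let $D_{stu}(x)=(u-t)(x_t-x_s)-(t-s)(x_u-x_t)$, and define
$$Q(x)=n^4\int_{0<s<t<u<1}\varphi(u-s)\,D_{stu}(x)^2\,ds\,dt\,du.$$
By the shuffle identity, the integrand is a linear combination of products $S^I(x)_{s,t}S^{I'}(x)_{t,u}$ with $|I|+|I'|\le8p-4$. Such a product integrates to $S^{0I0I'0}(x)$. Hence $Q\in\mathcal F_N$.

**Proposition 2.1.** *Let $X=\lambda B^H$, standard Brownian motion being allowed, and put $\bar Q=(\mathbb E\sqrt{Q(X)})^2$. For large $N$ we have $cN^{-4H}\le\bar Q\le CN^{-4H}$, and*
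$$\mathbb P(Q(X)\le\tau)\le\exp(-c\tau^{-1/(2H)})\qquad(0<\tau\le cN^{-4H}), \tag{2.5}$$
$$\mathbb P(Q(X)\ge\tau)\le2\exp(-c\tau N^{2+4H})\qquad(\tau\ge CN^{-4H}), \tag{2.6}$$
$$\mathbb P\big(|(Q(X)/\bar Q)^{1/2}-1|\ge v\big)\le2\exp(-cv^2N^2)\qquad(v>0). \tag{2.7}$$

*Proof.* Up to sign, $D_{stu}(x)$ is the determinant of the functions $1,v,x_v$ evaluated at $v=s,t,u$. By Andréief's identity, the integral of its square over ordered triples in an interval $\Delta$ is their Gram determinant in $L^2(\Delta)$. This equals
$$\tfrac1{12}|\Delta|^4\operatorname{dist}_{L^2(\Delta)}(x,\text{affine functions})^2.$$

Fix a smooth $\psi$ supported in $(0,1)$, of unit $L^2$ norm and orthogonal to affine functions. For a multiple $m$ of $n$, put $\psi_i(t)=\sqrt m\,\psi(mt-i)$ and $Z_i=\int X\psi_i$, for $0\le i<m$. Summing over the $n$ intervals of length $1/n$ and using Bessel's inequality gives $Q(X)\ge c\sum Z_i^2$.

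Every unit vector $f$ in the span of the $\psi_i$ has $\|f'\|_2=m\|\psi'\|_2$. Jensen's inequality in (2.3) thus gives $\operatorname{Var}\int Xf\ge cm^{-1-2H}$. Consequently,
$$\mathbb P(Q(X)\le\tau)\le\mathbb P(\chi_m^2\le C\tau m^{1+2H}).$$
By Chernoff's bound, this is at most $e^{-m}$ when $C\tau m^{2H}\le e^{-3}$. Taking the largest such multiple $m$ of $n$ proves (2.5). It also follows that $\bar Q\ge cN^{-4H}$.

Next fix the gaps $t-s$ and $u-t$, with sum $y$. Since $\mathbb ED_{stu}(X)^2\le Cy^{2+2H}$, (2.4) gives $\bar Q\le\mathbb EQ(X)\le Cn^{-2H}$.

The measure $\chi$ representing $D_{stu}$ has total variation $2y$ and annihilates affine functions. Hence $|\hat\chi(\omega)|\le2y\min\{1,y^2\omega^2\}$, and $|\hat\chi(\omega)|^2|\omega|^{-1-2H}\le4y^{3+2H}$. With the gaps still fixed, (2.3) and Plancherel's theorem give
$$\operatorname{Var}\int f(s)D_{stu}(B^H)\,ds\le Cy^{3+2H}\|f\|_2^2 .$$
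By duality, $\int D_{stu}(h)^2ds\le Cy^{3+2H}\|h\|_H^2$. Integrating over the gaps with (2.4), we obtain $Q(h)\le Cn^{-1-2H}\|h\|_H^2$. Now (G2), applied to $\sqrt Q$, gives (2.7), and (2.6) follows from it. ∎

## 3 Hypothesis testing for anomalous diffusion

### 3.1 Comparison estimates via Brownian scaling

We first bound the coefficients of a statistic by its size under $\mu$.

**Lemma 3.1.** *If $\ell=\sum_{\|I\|=j}\ell_II$, then $\sum_I|\ell_I|\le9^j\sqrt{j!}\;\mathbb E|\langle\ell,S(B)\rangle|$.*

*Proof.* Let $\tilde S$ be the Itô signature of $(t,B_t)$. Then $S(B)=\Theta\tilde S$, where $\Theta$ is the algebra automorphism that fixes $e_1$ and sends $e_0$ to $e_0+\frac12e_1^2$. It preserves weight. Thus $Y:=\langle\ell,S(B)\rangle=\sum_{\|I\|=j}c_I\tilde S^I$, with $\ell_I=\langle c,\Theta^{-1}e_I\rangle$. There are at most $2^j$ words of weight $j$, so $\sum|\ell_I|\le3^j\max|c_I|$.

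Consider the words $0^{b_0}10^{b_1}\cdots10^{b_k}$ with $k+2|b|=j$. They make up the $k$th chaos component of $Y$. Its kernel on the simplex $\Delta_k$, written in the gaps $y_0,\dots,y_k$, is the homogeneous polynomial $P(y)=\sum_bc_b\,y^b/b!$.

Products of Laguerre polynomials are orthonormal for the weight $e^{-\sum y_i}$ and have leading terms $\pm y^b/b!$. Bessel's inequality and homogeneity give
$$\sum_bc_b^2\le\int_{\mathbb R_+^{k+1}}P^2e^{-\sum y_i}\,dy=j!\int_{\Delta_k}P^2\le j!\,\mathbb EY^2.$$
We conclude by (G3). ∎

Divide $[0,1]$ into $L$ equal *cells*. The rescaled pieces $W^1,\dots,W^L$ of $B$ on these cells are independent Brownian motions, and
$$\langle w,S(B)\rangle=\big\langle w,\ \delta_{L^{-1/2}}S(W^1)\otimes\dots\otimes\delta_{L^{-1/2}}S(W^L)\big\rangle. \tag{3.1}$$
Given a set $A$ of cells and positive integers $\mathbf j=(j_i)_{i\in A}$, let $Y_{\mathbf j}$ be the right-hand side with $S(W^i)$ replaced by $\pi_{j_i}S(W^i)$ for each $i\in A$.

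**Lemma 3.2 (Bernstein inequality).** *If $w$ is homogeneous of weight $D$, then*
$$\mathbb E|Y_{\mathbf j}|\le\mathbb E|\langle w,S(B)\rangle|\ \prod_{i\in A}\frac{(D/\sqrt L)^{j_i}}{j_i!}.$$

*Proof.* For $u\in\mathbb R^L$, put $G(u)=\langle w,\bigotimes_i\delta_{u_i}S(W^i)\rangle$. This is a homogeneous polynomial of degree $D$ with values in $L^1$. If $|u|=1$, the concatenation of the paths $u_iW^i(\cdot/u_i^2)$ is a Brownian motion on $[0,1]$. So $\|G(u)\|_{L^1}=\mathbb E|\langle w,S(B)\rangle|$ on the whole unit sphere.

A theorem of Banach (1938) states that a symmetric multilinear form on a real Hilbert space has the same norm as its restriction to the diagonal. By duality this also holds for Banach-valued forms. We apply it to the symmetric $D$-linear form $\check G$ of $G$.

Let $(\mathbf b_i)$ be the standard basis of $\mathbb R^L$ and $v=L^{-1/2}\sum_{i\notin A}\mathbf b_i$, so that $|v|\le1$. Then $Y_{\mathbf j}$ is the coefficient of $\prod t_i^{j_i}$ in $G(v+L^{-1/2}\sum_{i\in A}t_i\mathbf b_i)$. It vanishes if $|\mathbf j|>D$. Otherwise it equals
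$$\frac{D!\,L^{-|\mathbf j|/2}}{(D-|\mathbf j|)!\prod j_i!}$$
times a value of $\check G$ at vectors of norm at most one. ∎

**Proposition 3.3.** *Let $X$ be a random path whose rescaled piece $\xi^i$ on the $i$th cell is a measurable function of $W^i$. Suppose that, for every $i$,*
$$\|\xi^i\|_\infty\le K(1+\|W^i\|_\infty),\qquad \mathbb E|S^I(\xi^i)-S^I(W^i)|\le\rho\quad\text{whenever }\|I\|\le J.$$
*There is a constant $C_K$, depending only on $K$, such that if $q:=C_KN/\sqrt L\le\frac12$, then every $F\in\mathcal F_N$ satisfies*
$$\mathbb E|F(X)-F(B)|\le2\big(e^{L(\rho+2q^{J+1})}-1\big)\,\mathbb E|F(B)|.$$

*Proof.* The two statistics $\frac12(F(x)\pm F(-x))$ have $L^1(\mu)$ norm at most that of $F$. Each involves weights of only one parity. Multiplying coordinates by powers of the time coordinate $S^0=1$ and using the shuffle identity, we can represent each by a homogeneous $w$ of weight $D\le2N$. It suffices to prove the bound, without the factor $2$, for such a $w$.

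By Lemma 3.1, every $\ell$ homogeneous of weight $j$ satisfies
$$\mathbb E|\langle\ell,S(\xi^i)-S(W^i)\rangle|\le\theta_j\,\mathbb E|\langle\ell,S(W^i)\rangle|, \tag{3.2}$$
where $\theta_j=9^j\sqrt{j!}\,\max_{i,\|I\|=j}\mathbb E|S^I(\xi^i)-S^I(W^i)|$. For $j\le J$ we have $\theta_j\le9^jj!\,\rho$. For all $j\ge1$, (2.2) and the Gaussian tail of $\|W^i\|_\infty$ give $\theta_j\le(C_K/2)^jj!$, where we take $C_K\ge18$.

In the analogue of (3.1) for $X$, substitute
$$S(\xi^i)=S(W^i)+\sum_{j\ge1}\pi_j\big(S(\xi^i)-S(W^i)\big)$$
and expand. The terms other than $\langle w,S(B)\rangle$ are indexed by pairs $(A,\mathbf j)$ with $A\ne\emptyset$. Apply (3.2) to each cell of $A$ in turn, conditioning on all other cells. The corresponding term then has $L^1$ norm at most $\mathbb E|Y_{\mathbf j}|\prod_{i\in A}\theta_{j_i}$. By Lemma 3.2, these bounds add up to at most
$$\Big[\Big(1+\sum_{j\ge1}\frac{\theta_j}{j!}\Big(\frac{2N}{\sqrt L}\Big)^j\Big)^L-1\Big]\,\mathbb E|\langle w,S(B)\rangle|.$$
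The inner sum is at most $\rho+2q^{J+1}$. ∎

### 3.2 Tail lower bounds via the expected signature

The next lemma shows that, on one cell, a polygonal path can compensate for any small perturbation. It is proved in Appendix A. We call a path *$n$-polygonal* if it is linear between consecutive points of $n^{-1}\mathbb Z$.

**Lemma 3.4.** *Fix $J\ge1$ and $\eta>0$, and let $W$ be a Brownian motion. There is a constant $K$ and, for each large $L$, an integer $n\le L^\eta$ with the following property. For every $z\in\mathcal X$ with $\|z\|_\infty\le L^{-\eta}$, there is an $n$-polygonal path $g\in\mathcal X$, measurable in $W$, whose grid values lie in $L^{-3}\mathbb Z$ and which satisfies*
$$\|g\|_\infty\le K(1+\|W\|_\infty),\qquad\mathbb E|S^I(g+z)-S^I(W)|\le L^{-2}\quad(|I|\le J).$$

**Proposition 3.5.** *Let $0<\varepsilon\le1$. For all large $N$ there are $M\le N^{2+\varepsilon}$ and a finite set $\mathcal K\subset\mathcal X$ of $M$-polygonal paths such that*
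$$\log|\mathcal K|\le N^{2+\varepsilon},\qquad\max_{h\in\mathcal K}\int_0^1\dot h^2\le N^{2+\varepsilon},$$
*and such that, for every $F\in\mathcal F_N$ and every $z\in\mathcal X$ with $\|z\|_\infty\le N^{-1-\varepsilon}$,*
$$\max_{h\in\mathcal K}F(h+z)\ge\mathbb EF(B).$$

*Proof.* Put $\eta=\varepsilon/10$, $L=\lceil N^{2+2\eta}\rceil$ and $J=\lceil3/\eta\rceil$. Take $n$ from Lemma 3.4 and set $M=Ln$, which is at most $N^{2+5\eta}$ for large $N$. Let $\mathcal K$ consist of all $M$-polygonal paths with grid values in $L^{-7/2}\mathbb Z$ and $\int\dot h^2\le N^{2+\varepsilon}$. These paths are bounded by $N^{3/2}$, so $\log|\mathcal K|\le CM\log N\le N^{2+\varepsilon}$.

Fix $z$. Its rescaled pieces on the cells have norm at most $2\sqrt L\,N^{-1-\varepsilon}\le L^{-\eta}$. Apply Lemma 3.4 in each cell to obtain $g^1,\dots,g^L$. Let $h$ be the path with these rescaled pieces, and put $X=h+z$. Proposition 3.3 applies with $\rho=L^{-2}$ and $q=O(N^{-\eta})$. Since $L(\rho+2q^{J+1})\to0$, we have for large $N$, uniformly in $z$ and $F$,
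$$\mathbb E|F(X)-F(B)|\le\tfrac18\,\mathbb E|F(B)|.$$

Let $E$ be the event $\sum_i(1+\|W^i\|_\infty)^2\le C_0L$. For a suitable absolute constant $C_0$, the exponential Chebyshev inequality gives $\mathbb P(E^c)\le e^{-L}$. On $E$,
$$\int\dot h^2=\sum_i\int(\dot g^i)^2\le4n^2\sum_i\|g^i\|_\infty^2\le4K^2C_0L^{1+2\eta}\le N^{2+\varepsilon},$$
so $h\in\mathcal K$.

Subtracting a constant, assume $\mathbb EF(B)=0$. If $F(B)=0$ almost surely, then $F\equiv0$, because $F$ is continuous and $\mu$ has full support. Otherwise $\mathbb EF(B)^+=\frac12\mathbb E|F(B)|>0$, and Cauchy–Schwarz with (G3) gives
$$\mathbb E[F(X)^+\mathbf 1_E]\ge\big(\tfrac12-3^Ne^{-L/2}-\tfrac18\big)\,\mathbb E|F(B)|>0.$$
Hence $F(h+z)>0$ for some $h\in\mathcal K$. ∎

**Lemma 3.6.** *Every $M$-polygonal $h\in\mathcal X$ satisfies $\|h\|_H^2\le CM^{(2H-1)^+}\int\dot h^2$.*

*Proof.* Extend $h$ by $h_t=h_{2-t}$ on $[1,2]$ and by zero outside $[0,2]$. Let $f$ be its derivative. By Parseval's identity, Cauchy–Schwarz and (2.3),
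$$\|h\|_H^2\le C\int|\omega|^{2H-1}|\hat f(\omega)|^2\,d\omega.$$
The range $|\omega|\le1$ contributes at most $C\|f\|_2^2$, because $|\hat f|^2\le2\|f\|_2^2$. The range $1\le|\omega|\le\pi M$ contributes at most $CM^{(2H-1)^+}\|f\|_2^2$. Finally, $\omega\hat f(\omega)$ is $2\pi M$-periodic. So the period centred at $2\pi Mk$, $k\ne0$, contributes at most $C|k|^{2H-3}M^{2H-1}\|f\|_2^2$. This is summable since $H<1$. ∎

**Theorem 3.7 (Tail lower bound).** *Let $X=\lambda B^H$, standard Brownian motion being allowed, and let $\varepsilon>0$. For $N\ge N_0(\lambda,H,\varepsilon)$, every $F\in\mathcal F_N$ and every $\sigma>0$,*
$$\mathbb P\big(F(X)\ge\mathbb EF(\sigma B)\big)\ge\exp\Big\{-N^\varepsilon\Big(N^2+\sigma^2N^{\max\{2,4H\}}+(N/\sigma)^{1/H}\Big)\Big\}.$$
*The same bound holds for $\mathbb P(F(X)\le\mathbb EF(\sigma B))$.*

*Proof.* Assume $\varepsilon\le1$, put $\eta=\varepsilon H/4$, and let $A=\{x:F(x)\ge\mathbb EF(\sigma B)\}$. Apply Proposition 3.5, with $\eta$ in place of $\varepsilon$, to $F(\sigma\,\cdot)\in\mathcal F_N$. It shows that the ball of radius $\sigma N^{-1-\eta}$ about the origin is covered by the sets $A-\sigma h$, $h\in\mathcal K$. By (G1),
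$$\mathbb P(\|X\|_\infty\le\sigma N^{-1-\eta})\le|\mathcal K|\,\max_{h\in\mathcal K}e^{\sigma^2\|h\|_H^2/(2\lambda^2)}\;\mathbb P(X\in A)^{1/2}.$$
Together with (G4) and Lemma 3.6, this gives
$$-\log\mathbb P(X\in A)\le C\Big(N^{2+\eta}+\sigma^2N^{(2+\eta)\max\{1,2H\}}+(N^{1+\eta}/\sigma)^{1/H}\Big).$$
The first claim follows. For the second, replace $F$ by $-F$. ∎

**Remark (Critical values).** Take $X=B$. For large $N$, every test of level $N$ with $P_{\mathrm I}\le\alpha$ satisfies
$$r\ge\mathbb EF(\sigma B)\quad\text{whenever}\quad N^{2+\varepsilon}(1+\sigma^2+\sigma^{-2})<\log(1/\alpha). \tag{3.3}$$
Indeed, otherwise the rejection region would contain $\{F\ge\mathbb EF(\sigma B)\}$, which has probability greater than $\alpha$. The bound is explicit, since $\mathbb ES(\sigma B)=\exp(e_0+\frac12\sigma^2e_1^2)$.

### 3.3 Optimal error exponents

Recall from Rockafellar and Uryasev (2002) that
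$$\mathrm{CVaR}_{1-\alpha}(Z)=\min_{t\in\mathbb R}\{t+\alpha^{-1}\mathbb E(Z-t)^+\}$$
is at least the $(1-\alpha)$-quantile of $Z$. The formula also gives
$$\mathbb EZ\le\mathrm{CVaR}_{1-\alpha}(Z)\le\mathbb EZ+\alpha^{-1}\mathbb E|Z-\mathbb EZ|. \tag{3.4}$$
Call a test *CVaR-calibrated* if $r\ge\mathrm{CVaR}_{1-\alpha}(F(B))$. Such a test has $P_{\mathrm I}\le\alpha$.

**Theorem 3.8 (Type-II error).** *Fix $\alpha\in(0,1)$. The infimum of $P_{\mathrm{II}}$ over CVaR-calibrated tests of level $N$ is*
$$\exp\big(-N^{\max\{4H,\,1/H\}+o(1)}\big).$$
*The lower bound holds for all tests with $r\ge\mathbb EF(B)$.*

*Proof.* By (3.4), a calibrated test has $r\ge\mathbb EF(B)$. Hence $P_{\mathrm{II}}\ge\nu(F\le\mathbb EF(B))$. Theorem 3.7 with $\sigma=1$ gives the lower bound, since $\max\{4H,1/H\}\ge2$.

For the upper bound, let $\bar Q\asymp N^{-2}$ be the constant of Proposition 2.1 for $B$. By (2.7), $Q(B)/\bar Q\to1$ in $L^1$. So (3.4) gives $\mathrm{CVaR}_{1-\alpha}(\pm Q(B))=(\pm1+o(1))\bar Q$, which we use as the threshold.

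* If $H<\frac12$, take $F=Q$. Then (2.5) gives $P_{\mathrm{II}}\le\exp(-cN^{1/H})$.
* If $H>\frac12$, take $F=-Q$. Then (2.6) gives $P_{\mathrm{II}}\le2\exp(-cN^{4H})$.
* If $H=\frac12$, take $F=\operatorname{sign}(\lambda-1)Q$. Since $Q(\lambda B)=\lambda^2Q(B)$, (2.7) gives $P_{\mathrm{II}}\le2\exp(-cN^2)$. ∎

We now remove the restriction on the threshold. Let $\kappa=\max\{1+2H,\,4/(1+2H)\}$, write $\bar a=\max\{a,2\}$, and define
$$b(a)=\begin{cases}(4-\bar a)/(2H),&H\le\frac12,\\ 2+4H-\bar a,&H\ge\frac12.\end{cases}$$
This function is continuous and non-increasing, and $b(\kappa)=\kappa$.

**Theorem 3.9 (Both errors).** *Let $1<a<\kappa$. With infima taken over all tests of level $N$,*
$$\inf\{P_{\mathrm{II}}:P_{\mathrm I}\le e^{-N^a}\}=\exp\big(-N^{b(a)+o(1)}\big),\qquad\inf\,(P_{\mathrm I}+P_{\mathrm{II}})=\exp\big(-N^{\kappa+o(1)}\big).$$
*For large $N$, tests based on $\pm Q$ achieve $\exp(-cN^{b(a)})$ and $\exp(-cN^\kappa)$ respectively.*

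*Proof.* We start with the upper bounds. When $H\ne\frac12$ we allow $a=\kappa$, which gives the bound on the sum of errors.

If $H<\frac12$, reject when $Q>\tau:=C_1N^{\bar a-4}$. For $C_1$ large, (2.6) under $\mu$ gives $P_{\mathrm I}\le e^{-N^a}$. Since $\bar a\le\kappa<4-4H$, (2.5) applies under $\nu$ and gives $P_{\mathrm{II}}\le\exp(-cN^{b(a)})$.

If $H>\frac12$, reject when $Q<\tau:=c_1N^{-\bar a}$. For $c_1$ small, (2.5) under $\mu$ gives $P_{\mathrm I}\le e^{-N^a}$. Since $\bar a\le\kappa<4H$, (2.6) applies under $\nu$ and gives $P_{\mathrm{II}}\le2\exp(-cN^{b(a)})$.

If $H=\frac12$, threshold $\sqrt Q$ midway between its means under $\mu$ and $\nu$. By (2.7), both errors are at most $2e^{-cN^2}$.

For the lower bounds, suppose that $P_{\mathrm I}\le e^{-N^a}$.

*Case $a\le2$.* Put $Y=F(B)-\mathbb EF(B)$. By Cauchy–Schwarz and (G3),
$$\tfrac12\mathbb E|Y|=\mathbb EY^+\le3^N\,\mathbb E|Y|\;\mathbb P(Y\ge0)^{1/2}.$$
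So $\mathbb P(Y\ge0)\ge9^{-N}/4$, which also holds if $Y=0$. Since $a>1$, this exceeds $P_{\mathrm I}$ for large $N$. Therefore $r\ge\mathbb EF(B)$, and Theorem 3.8 applies.

*Case $2<a<\kappa$.* Choose $a'\in(2,a)$. Put $\sigma^2=N^{a'-2}$ if $H<\frac12$, and $\sigma^2=N^{2-a'}$ if $H>\frac12$. For $0<\varepsilon<a-a'$ and large $N$, (3.3) gives $r\ge\mathbb EF(\sigma B)$. Theorem 3.7 under $\nu$ then yields
$$-\log P_{\mathrm{II}}\le N^\varepsilon\times\begin{cases}N^2+N^{a'}+N^{(4-a')/(2H)},&H<\frac12,\\ N^2+N^{2+4H-a'}+N^{a'/(2H)},&H>\frac12.\end{cases}$$
Since $b(a')\ge\kappa>a'>2$, the right-hand side is at most $3N^{b(a')+\varepsilon}$. Let $\varepsilon\downarrow0$ and then $a'\uparrow a$.

Finally, for each $a\in(1,\kappa)$, every test has either $P_{\mathrm I}>e^{-N^a}$ or $P_{\mathrm{II}}\ge\exp(-N^{b(a)+o(1)})$. Letting $a\uparrow\kappa$ gives the lower bound on the sum. ∎

**Remark (Other statistics).** A polynomial of degree $k$ in $S_N$ belongs to $\mathcal F_{kN}$. The lower bounds of Theorem 3.9 therefore also cover the distance to the expected signature in any Hilbert norm, including the variance norm. They are uniform in $w$, so they cover one-class support vector machines on $S_N$ trained on any amount of independent data.

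**Remark (Two fractional laws).** Suppose that $H<H'$ and $H'\ge\frac12$. For testing $B^H$ against $B^{H'}$, the exponent of the sum of errors is $\kappa'=2(1+2H')/(1+2H)$. For the upper bound, use (2.5) and (2.6) with $\tau=N^{-2H\kappa'}$. For the lower bound, take $\sigma=N^{1-H\kappa'}$. All three terms in Theorem 3.7 are then at most $N^{\kappa'}$ under both laws, and one applies it according to the sign of $r-\mathbb EF(\sigma B)$.

## 4 Conclusion

Linear signature tests separate normal from anomalous diffusion with errors that decay faster than exponentially in the truncation level. The exponent has different forms for subdiffusion and superdiffusion. In both cases a detrended quadratic statistic attains it, so no choice of higher-order coordinates can improve it.

The results are asymptotic, and the lower bounds lose a factor $N^{o(1)}$ in the logarithm of the error. At a fixed significance level they do not cover tests whose threshold lies below the null mean of the statistic. We have also not treated paths in higher dimension, where the signature is no longer continuous in the uniform norm, or arbitrary nonlinear functions of $S_N$.

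## Appendix A. Proof of Lemma 3.4

Let $G$ be the free nilpotent group of step $J$ on $e_0,e_1$, and let $G_t$ be the set of its elements with time coordinate $t$. By (2.1), $S_J:\mathcal X\to G_1$ is smooth. It is not onto in general (Hayakawa and Tanaka, 2022, Proposition 13), so we make the correction near a regular point. Constants in this appendix may depend on $J$.

*Step 1: a regular point.* Call a piecewise linear path *rational* if its duration and break points are rational. For such a path $f$, let $U(f)$ be the span over $t$ of the vectors $\operatorname{Ad}(S_J(f)_{0,t})e_1$. It is contained in the Lie algebra $\mathfrak g_0$ of $G_0$.

Choose $f$ to maximise $\dim U(f)$. Appending segments with rational durations $s_i>0$ and slopes $v_i$ cannot enlarge $U(f)$. Therefore $\operatorname{Ad}(S_J(f))^{-1}U(f)$ contains
$$e^{s_1\operatorname{ad}(e_0+v_1e_1)}\cdots e^{s_k\operatorname{ad}(e_0+v_ke_1)}e_1$$
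for every $k\ge0$. Taking the coefficient of $s_1\cdots s_k$ and varying the slopes, we obtain all brackets $[e_{i_1},[\dots,[e_{i_k},e_1]]]$. These span $\mathfrak g_0$, so $U(f)=\mathfrak g_0$. After rescaling, $f$ has duration one.

The derivative of $S_J$ at $f$ in a piecewise linear direction $\psi$ is
$$\Big(\int_0^1\operatorname{Ad}(S_J(f)_{0,t})e_1\,d\psi_t\Big)\otimes S_J(f).$$
It thus maps some finite-dimensional space $V$ of rational paths isomorphically onto the tangent space of $G_1$. Choose $n_0$ so that $f$ and all elements of $V$ are $n_0$-polygonal. The implicit function theorem gives $c_0>0$ and a continuous map $\Psi$ into $V$, with $\|\Psi\|_\infty\le1$, such that
$$S_J\big(f+\Psi(\gamma,\zeta)+\zeta\big)=\gamma \tag{A.1}$$
whenever $\gamma\in G_1$, $|\gamma-S_J(f)|<2c_0$, $\zeta\in\mathcal X$ and $\|\zeta\|_\infty<c_0$.

*Step 2: a place for the correction.* Split $[0,1]$ into $m=\lceil(\log L)^2\rceil$ equal intervals. Call an interval *good* if the rescaled piece of $W$ on it has truncated signature at distance less than $c_0$ from $S_J(f)$. These events are independent. They have a fixed positive probability, because Wiener measure has full support.

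Let $n$ be the largest multiple of $mn_0$ not exceeding $L^\eta$, and let $W^{(n)}$ be the $n$-polygonal interpolation of $W$. Let $\Omega$ be the event that some interval is good, that $\|W\|_\infty\le m$, and that $\|W^{(n)}-W\|_\infty\le n^{-1/4}$. Then $\mathbb P(\Omega^c)$ decays faster than any power of $L$.

*Step 3: the correction.* On $\Omega$, let $[s,t]$ be the first good interval. Put $x=W^{(n)}+z$ and
$$\gamma=\delta_{\sqrt m}\big(S_J(x)_{0,s}^{-1}\otimes S_J(W)\otimes S_J(x)_{t,1}^{-1}\big)\in G_1.$$
With $W$ in place of $x$, this would be the truncated signature of the rescaled piece of $W$ on $[s,t]$. We have $\|x-W\|_\infty\le2n^{-1/4}$, and the group operations are polynomial. So (2.1) gives, for large $L$,
$$|\gamma-S_J(f)|\le c_0+Cm^Cn^{-1/4}<2c_0.$$
The rescaled piece $\zeta$ of $z$ on $[s,t]$ has norm at most $2\sqrt m\,L^{-\eta}<c_0$.

Let $\tilde g\in\mathcal X$ have the increments of $W^{(n)}$ outside $[s,t]$, and rescaled piece $f+\Psi(\gamma,\zeta)$ on $[s,t]$. This path is $n$-polygonal, and $\|\tilde g\|_\infty\le3\|W\|_\infty+\|f\|_\infty+1$. By (A.1) and Chen's identity, $S_J(\tilde g+z)=S_J(W)$. On $\Omega^c$, set $\tilde g=0$.

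Obtain $g$ by rounding the grid values of $\tilde g$ to $L^{-3}\mathbb Z$. On $\Omega$, rounding changes $S_J(\tilde g+z)$ by at most $Cm^CL^{-3}$. By (2.2) and Cauchy–Schwarz, $\Omega^c$ contributes at most $C\,\mathbb P(\Omega^c)^{1/2}$ to the expected error. The total is at most $L^{-2}$ for large $L$, uniformly in $z$. ∎
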